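# Exponential Lower Bounds for Partial Conjugate Gradient Methods on Systems with Two Unstable Modes

Claude

*Autonomous unpublished manuscript*

*Abstract*—The partial conjugate gradient methods of Bertsekas use cycles of $s+1$ steps to remove the effect of $s$ large Hessian eigenvalues, such as those caused by unstable dynamics. We examine whether they do so uniformly in the number of stages $N$. The problems considered have linear dynamics, a quadratic control cost, and a smooth strongly convex terminal cost with bounded Hessian. For a scalar state the answer is yes, from every starting point. For a controllable two-state system with real eigenvalues of moduli $1<a<b$, it is no whenever $b>a^{3/2}$ and one third derivative of the terminal cost is nonzero at the solution. The three-step method may then need exponentially many iterations to halve the cost, even when started exponentially close to the solution. No fixed cycle length $\ell\ge3$ cures this: if $b\ge a^{\ell-1}$, the worst-case number of Fletcher–Reeves cycles is of exact order $a^{2N}$. For an explicit family of problems and starting points, the exponential delay occurs if and only if $\ell<2+\log b/\log a$.

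## I. Introduction

Consider an optimal control problem which is linear in the state and has no cost on intermediate states. Its Hessian is a block diagonal matrix plus a matrix of rank at most $s$, where $s$ does not exceed the state space dimension. Bertsekas [1] observed that instability of the system can therefore create only $s$ very large eigenvalues. Following Luenberger [2], he proposed to restart the Fletcher–Reeves method [3] every $s+1$ steps, with or without scaling by the Hessian of the Hamiltonian. The scaled method solves a linear-quadratic problem in one cycle. For nonquadratic problems, the asymptotic rate estimates in [1] do not involve the large eigenvalues, and hence do not reflect the degree of instability.

It is natural to try to strengthen these estimates to a bound on the number of iterations which does not deteriorate with the horizon. The two examples in [1] suggest that this can be done, but both have a scalar state. We show that such a bound holds for $s=1$ and fails for every $s\ge2$. In the worst case, a Fletcher–Reeves cycle of any fixed length $\ell\ge3$ removes the effect of exactly one eigenvalue. The failure occurs with exact arithmetic and exact line searches, and with a system and terminal cost which do not depend on the horizon. Once the two rates of instability are sufficiently separated, it occurs for every terminal cost in our class that satisfies one nonvanishing condition. The cycle length needed to avoid it is governed by the ratio of the logarithms of these rates, rather than by the number of states.

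Several weaknesses of conjugate gradient methods are already known. Crowder and Wolfe [4] and Powell [5] showed that a wrong initial direction can make convergence on a quadratic merely linear. Powell [6] explained why the Fletcher–Reeves method may take many short steps in succession. Our analysis of the later steps of a cycle is in the spirit of these papers. Nemirovski and Yudin [7] and Das Gupta *et al.* [8] gave strongly convex examples on which nonlinear conjugate gradient methods do no better than steepest descent. Those are worst-case constructions for a given condition number. Here the terminal cost is fixed and generic, and the relative variation of the Hessian along the slow trajectory is exponentially small. Kelner *et al.* [9] proved lower bounds containing the logarithm of the gap between two scales of curvature. They require a whole interval of eigenvalues at each scale, whereas our Hessians have only three distinct eigenvalues.

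The problems are described in Section II. Section III gives the algorithms and our results. The two main results are proved in Section IV, and Section V contains examples.

## II. A Class of Unstable Control Problems

We consider the system and cost functional

$$x_{i+1}=Ax_i+Bu_i,\qquad x_0=0,\qquad J(u)=G(x_N)+\tfrac12\sum_{i=0}^{N-1}\|u_i\|^2, \tag{1}$$

with $x_i\in R^2$ and $u_i\in R^m$. The pair $(A,B)$ is controllable, and $A$ has real eigenvalues with moduli $1<a<b$. The function $G$ is three times continuously differentiable, with $G(0)=0$, $\nabla G(0)=0$, and $\nabla^2G(0)>0$. For some $\kappa\ge1$ it satisfies

$$\kappa^{-1}\nabla^2G(0)\le\nabla^2G(x)\le\kappa\nabla^2G(0)\qquad\text{for all }x. \tag{2}$$

The data $A,B,G$ do not depend on $N$. The optimal control is $u^*=0$ and the optimal cost is zero. The problem belongs to the class of [1] with $s=2$, and satisfies the assumptions made there.

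We choose state coordinates in which $\nabla^2G(0)=I$ and the second axis is the eigenspace of the dominant eigenvalue of $A$. With subscripts denoting partial derivatives, our genericity assumption is

$$\mu=G_{112}(0)\ne0. \tag{3}$$

We call the problem *special* if, in these coordinates, $A$ is diagonal, $B=I$, and $G_{12}$ does not depend on the second variable near the origin.

## III. The Algorithms and Bounds on Their Progress

The Hessian of the Hamiltonian of (1) with respect to the control is the identity. The scaled and unscaled methods of [1] therefore coincide.

### *The $\ell$-Step Method*

Let $g_k=\nabla J(u^k)$, and let prime denote transposition. We divide the usual Fletcher–Reeves direction by $\|g_k\|^2$. A cycle then consists of the steps

$$p_k=p_{k-1}-g_k/\|g_k\|^2,\qquad u^{k+1}=u^k+\tau_kp_k,\qquad k=0,\cdots,\ell-1, \tag{4}$$

where $p_{-1}=0$ and $\tau_k$ minimizes $J$ along the line. The method is restarted at $u^\ell$. The choice in [1] is $\ell=s+1$.

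Exact line search gives

$$g_{k+1}'p_k=0,\qquad g_k'p_k=-1,\qquad \|p_k\|^2=\sum_{j\le k}\|g_j\|^{-2}. \tag{5}$$

Let $Q_k$ be the average of the Hessian over step $k$. Then $g_{k+1}-g_k=\tau_kQ_kp_k$ and $\tau_k=1/(p_k'Q_kp_k)$. Define

$$K_k=g_k'g_{k+1}/\tau_k .$$

We have $K_0=0$. For $k\ge1$, (4) and (5) give

$$p_k'(g_k-g_{k-1})=\frac{g_{k-1}'g_k}{\|g_k\|^2},\qquad p_{k-1}'(g_{k+1}-g_k)=\frac{g_k'g_{k+1}}{\|g_k\|^2},$$

that is,

$$K_{k-1}=\|g_k\|^2\,p_{k-1}'Q_{k-1}p_k,\qquad K_k=\|g_k\|^2\,p_{k-1}'Q_kp_k. \tag{6}$$

On a quadratic, $K_k$ is thus constant. A nonzero value corresponds to the wrong start studied in [4], [5].

### *One Eigenvalue Is Always Removed*

The following elementary result is a global counterpart of the case $s=1$ of Luenberger's estimate [2].

*Proposition 1:* Let $J$ be any twice continuously differentiable function of at least two variables, with minimum value $J^*$. Suppose $\kappa^{-1}D\le\nabla^2J\le\kappa D$ everywhere, for a fixed matrix $D>0$. Let $\alpha$ be the smallest and $\beta$ the second largest eigenvalue of $D$. Then for every $u^0$,

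$$J(u^2)-J^*\le\Big(1-\frac{\alpha}{4\kappa^4\beta}\Big)\big(J(u^0)-J^*\big).$$

*Proof:* We may assume $g_0,g_1\ne0$. By (6), $p_0'Q_0p_1=0$. By the minimax characterization of eigenvalues, the plane of $p_0,p_1$ contains a unit vector $q$ with $q'Q_0q\le\kappa\beta$. Expanding $q$ in this conjugate basis and applying the Cauchy–Schwarz inequality, we get

$$1\le\kappa\beta\sum_{k=0}^1\frac{\|p_k\|^2}{p_k'Q_0p_k}.$$

Hence $p_k'Q_0p_k\le2\kappa\beta\|p_k\|^2$ for some $k\in\{0,1\}$. Along $p_k$ the initial slope of $J$ is $-1$, and the second derivative is at most $2\kappa^3\beta\|p_k\|^2$. Step $k$ therefore decreases $J$ by at least $1/(4\kappa^3\beta\|p_k\|^2)$.

Strong convexity gives $\|g_j\|^2\ge(2\alpha/\kappa)(J(u^k)-J^*)$ for $j\le k$. By (5), $\|p_k\|^{-2}\ge(\alpha/\kappa)(J(u^k)-J^*)$. The other step does not increase $J$, and the result follows. Q.E.D.

For a linear system with scalar state and a cost as in (1), (2), take $D=\nabla^2J(0)$. Then $\alpha=\beta=1$, so every two-step cycle multiplies the error by at most $1-1/(4\kappa^4)$, whatever the horizon and the instability. For the two-state problem we shall see that $\beta$ is of order $a^{2N}$. Hence $O(a^{2N})$ cycles always suffice to halve the cost.

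### *The Second Eigenvalue Need Not Be Removed*

*Proposition 2:* Consider problem (1) under the assumptions of Section II, including (3). Fix $\ell\ge3$ and $0<r\le1$, and let

$$h=r^{2\ell-5}\,b^2/a^{2\ell-4}.$$

Assume that either

i) $h>a$, or

ii) $h>1$ and the problem is special.

Then for every sufficiently small $\delta_0>0$ there exist $c>0$ and starting controls $u^0$, with $\|u^0\|=(1+o(1))\delta_0r^N$, such that for all large $N$ the $\ell$-step method satisfies

$$J(u^k)\ge\tfrac12J(u^0)\qquad\text{for all }k\le c\,[\min(a^2,h)]^N. \tag{7}$$

The starting controls do not depend on $\ell$. For $\ell=3$, the conclusion also holds for the Polak–Ribière implementation.

Take $r=1$. The method of [1], for which $\ell=3$, then has an exponential delay whenever $b>a^{3/2}$, and for all $b>a$ if the problem is special. If $b\ge a^{\ell-1}$, Propositions 1 and 2 match: the worst-case number of cycles needed to halve the cost is of exact order $a^{2N}$.

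The next result shows that the delay ends where Proposition 2 stops applying.

*Proposition 3:* Let the assumptions of Proposition 2 hold with $r=1$, and let $b\le a^{\ell-1}$. Take $\ell+1$ Fletcher–Reeves steps from the same $u^0$ without restarting. Then

$$\limsup_{N\to\infty}J(u^{\ell+1})/J(u^0)<1.$$

If $b<a^{\ell-1}$, this ratio tends to zero.

## IV. Analysis of a Cycle

The mechanism is as follows. Step 0 brings the iterate to the floor of the narrow valley created by the faster mode. Step 1 moves along a tangent to this floor. By (3) the floor is curved, so the step leaves it slightly, and the faster mode magnifies this error. The remaining steps are spent on correcting it. If the restart comes first, the whole cycle amounts to one step of steepest descent along the floor. There the slower mode still causes the familiar zigzag [10].

### *Conventions*

All estimates are for large $N$. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $A,B,G,\ell$, and $f\asymp g$ if $f\lesssim g\lesssim f$. We write $f\sim g$ if $f=(1+o(1))g$.

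The terms $O(\cdot)$ and $o(\cdot)$, and the meaning of "large $N$," may also depend on $r$, $\delta_0$, and the constants $c_0,C_0$ in (15). They are uniform over the starting points satisfying (15).

### *Reduction to Three Variables*

Write $x_N=M'u$. Then

$$M'M=A^NU_N(A')^N,\qquad U_N=\sum_{j=1}^NA^{-j}BB'(A')^{-j}.$$

By controllability, $U_N$ has a positive definite limit, so $\det M'M\asymp(ab)^{2N}$. Also $b^{-2N}M'M$ tends to a matrix of rank one whose range is the second axis. Denote the eigenvalues of $M'M$ by $\lambda-1<\Lambda-1$. It follows that

$$\lambda\asymp a^{2N},\qquad\Lambda\asymp b^{2N},$$

and that the corresponding unit eigenvectors can be chosen with $e_N\to(1,0)'$ and $f_N\to(0,\operatorname{sign}\mu)'$. The distinct eigenvalues of $\nabla^2J(0)=I+MM'$ are $1,\lambda,\Lambda$, the last two being simple.

Let $q_1$ be a unit vector with $M'q_1=0$, and let $q_2=Me_N/\sqrt{\lambda-1}$, $q_3=Mf_N/\sqrt{\Lambda-1}$. These vectors are orthonormal. Since $\nabla J(u)=u+M\nabla G(M'u)$, the iterates stay in their span if they start there. Put

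$$\delta=\delta_0r^N,\qquad\eta=|\mu|\delta,\qquad\eta_0=|\mu|\delta_0\le1 .$$

For $u=\delta(wq_1+yq_2+vq_3)$ we have $J(u)=\delta^2\Phi(w,y,v)$, where

$$\Phi(w,y,v)=\tfrac12w^2+F(\sqrt\lambda\,y,\sqrt\Lambda\,v), \tag{8}$$

$$F(Y,V)=\frac{Y^2}{2\lambda}+\frac{V^2}{2\Lambda}+\delta^{-2}G\Big(\delta\sqrt{1-1/\lambda}\;Ye_N+\delta\sqrt{1-1/\Lambda}\;Vf_N\Big).$$

The method is invariant under this change of variables. From now on $g_k,p_k,Q_k,K_k,\tau_k$ refer to $\Phi$. We write

$$g_k=(t_k,\nu_k),\quad t_k=(w_k,\xi_k),\qquad p_k=(P_k,\pi_k),\quad P_k=(p_k^w,p_k^y).$$

Let $D=\operatorname{diag}(1,\lambda,\Lambda)$ and $\|p\|_D^2=p'Dp$. We have $\nabla^2F(0)=I$ and $\kappa^{-1}I\le\nabla^2F\le\kappa I$. Therefore

$$|p'Q_kq|\le\kappa\|p\|_D\|q\|_D,\qquad\tau_k\asymp\|p_k\|_D^{-2}. \tag{9}$$

We shall use the quantities

$$\sigma=\frac{\eta\sqrt\Lambda}{\lambda},\quad\rho=\frac{\eta^2}{\lambda},\quad X_k=\sigma\rho^{k-2},\quad S_k=\frac{\sqrt\Lambda}{X_k+1/X_k},\quad\epsilon=\frac1\lambda+\frac1{\sqrt\Lambda X_{\ell-1}}.$$

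Since $\sqrt\Lambda X_{\ell-1}\asymp\eta_0^{2\ell-5}h^N$, the number $1/\epsilon$ has exact order $[\min(a^2,h)]^N$. Thus $\epsilon\to0$, and in case i) $\epsilon=o(\lambda^{-1/2})$. Since $X_k\le\sigma\le\sqrt\Lambda/\lambda$ for $k\ge2$, and $\rho\le1/\lambda$, we also have

$$1/S_k\le\epsilon\quad(2\le k\le\ell-1),\qquad1/S_k\le2/\lambda\quad(2\le k\le\ell-2). \tag{10}$$

### *The Valley and Short Steps*

We say that a point lies in the *valley* if $\lambda y=O(1)$ and $\sqrt\Lambda\,v=O(\epsilon)$. Equivalently, $Y=O(\lambda^{-1/2})$ and $V=O(\epsilon)$. At such a point, Taylor's formula gives

$$\nabla^2F=I+O(\eta(|Y|+|V|)),\qquad F_{12}=\eta[(1+o(1))Y+O(|V|)].$$

The term $O(|V|)$ in $F_{12}$ is $o(\lambda^{-1/2})$ in case i), and is absent in case ii). Hence in the valley

$$\Phi_{yy}=\lambda(1+o(\eta)),\qquad\Phi_{vv}=\Lambda(1+o(\eta)),\qquad\Phi_{yv}=\eta\sqrt\Lambda\,(\lambda y+o(1)). \tag{11}$$

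In particular, any average $Q$ of Hessians over the valley satisfies

$$p'Qq=p'Dq+o(\|p\|_D\|q\|_D). \tag{12}$$

We call step $k$ *short* if it starts in the valley and

$$\|p_k\|=O(1),\qquad1/\|p_k\|_D=O(\epsilon),\qquad p_k^y=O(\|p_k\|_D/\lambda).$$

By (9), a short step changes $w$, $\lambda y$ and $\sqrt\Lambda\,v$ by $O(1/\|p_k\|_D)$. It therefore stays in the valley, and (11) gives

$$\|t_{k+1}-t_k\|=O(1/\|p_k\|_D)=O(\epsilon). \tag{13}$$

The first two components of $p_k$ contribute only $o(\|p_k\|_D)$ to its $D$-norm. So for $Q$ as in (12), and any $p$ with last component $\pi$,

$$\|p_k\|_D\sim\sqrt\Lambda|\pi_k|,\qquad p'Qp_k=\Lambda\pi\pi_k+o(\|p\|_D\|p_k\|_D). \tag{14}$$

Given constants $0<c_0\le1\le C_0$, we call the start of a cycle *admissible* if

$$\tfrac12\le w_0\le2,\qquad\tfrac12\le|\xi_0|/w_0\le2,\qquad c_0/\sigma\le|\nu_0|\le C_0\sqrt\Lambda\,\epsilon. \tag{15}$$

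We call it *regular* if, in addition, $\nu_0=1/\sigma$ or $\sigma|\nu_0|\ge N$.

An admissible point lies in the valley. Indeed, $F_1=O(\lambda^{-1/2})$ and $F_2=O(\epsilon)$ there, so $|Y|+|V|=O(\lambda^{-1/2}+\epsilon)$ by strong convexity. In case i) this gives $Y=O(\lambda^{-1/2})$. In case ii) we have $F_1(0,V)=0$ for small $V$, so $|Y|\le\kappa|F_1(Y,V)|$ gives the same bound. In both cases $F_2(Y,0)=O(Y^2)$, whence $|V|\le\kappa|F_2(Y,V)-F_2(Y,0)|=O(\epsilon)$.

Each step treated in Lemmas 1–4 changes $w$ by $O(\epsilon)$. The gradients thus stay bounded away from zero, and the requirement $\|p_k\|=O(1)$ follows from (5) at each stage.

### *The First Two Steps*

*Lemma 1:* From an admissible start, step 0 is short and step 1 lies in the valley. Furthermore:

a) $-\nu_0\nu_1\asymp1$, $\;\|p_1\|\asymp1$, $\;\pi_1=O(\Lambda^{-1/2})$, and $P_1=-t_1/\|t_1\|^2+O(1/\lambda)$;

b) $K_1\sim\frac12\eta\sqrt\Lambda\,\nu_1$, $\;\nu_2\asymp\sigma$, and $g_1'g_2\sim\nu_1\nu_2$;

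c) $w_2=w_1+O(1/\lambda)$ and $t_1't_2=O(1/\lambda)$;

d) if step 2 is short, then $p_1'(Q_2-Q_1)p_2\sim\frac12\eta\sqrt\Lambda\,\pi_2$.

*Proof:* By (15), $1/(\sqrt\Lambda|\nu_0|)=O(1/\lambda)$. Hence

$$\frac1{\|p_0\|_D}\le\frac{\|g_0\|^2}{\sqrt\Lambda|\nu_0|}=O(\epsilon),\qquad\frac{|p_0^y|}{\|p_0\|_D}\le\frac{|\xi_0|}{\sqrt\Lambda|\nu_0|}=O(1/\lambda),$$

and step 0 is short. From $g_0'g_1=0$ we get $\nu_0\nu_1=-t_0't_1\sim-\|t_0\|^2$. Consequently $\nu_1=O(\sigma)$, and

$$\|g_0\|^2\sim\nu_0(\nu_0-\nu_1),\qquad\|g_1\|^2\sim\nu_1(\nu_1-\nu_0). \tag{16}$$

Since $\min(|\nu_0|,|\nu_1|)\lesssim1$, (5) gives $\|p_1\|\asymp1$. By (13), (16), and the bound on $1/\|p_0\|_D$,

$$\frac{\|t_1-t_0\|}{\|g_0\|^2}=O(1/\lambda),\qquad\frac{\|t_1-t_0\|}{|\nu_1-\nu_0|}=O(\Lambda^{-1/2}). \tag{17}$$

The second estimate, with $p_1'(g_1-g_0)=0$, gives $\pi_1=O(\Lambda^{-1/2})$. The first shows that $P_1$ is within $O(1/\lambda)$ of a multiple of $t_1$. Since $t_1'P_1=-1-\nu_1\pi_1=-1+O(1/\lambda)$, part a) follows.

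Now $|p_1^y|\asymp1$ and $\|p_1\|_D^2\sim\lambda(p_1^y)^2$. Step 1 thus changes $w$, $y$ and $\sqrt\Lambda\,v$ by $O(1/\lambda)$. It lies in the valley, and $t_2=O(1)$ by (11). Put $\zeta=\lambda(y_2-y_1)$. By (12),

$$\zeta\sim1/p_1^y,\qquad\tau_1\sim\zeta^2/\lambda.$$

Let $j=0$ and $E=Q_1-Q_0$, or, if step 2 is short, let $j=2$ and $E=Q_2-Q_1$. Averaging (11) over the steps concerned shows that the only nonzero entries of the symmetric matrix $E$ are

$$E_{yy}=o(\eta\lambda),\qquad E_{vv}=o(\eta\Lambda),\qquad E_{yv}=\eta\sqrt\Lambda\,(\zeta/2+o(1)).$$

By (14), $p_j^y=O(\sqrt\Lambda|\pi_j|/\lambda)$. Thus every term of $p_1'Ep_j$ other than $E_{yv}p_1^y\pi_j$ is $o(\eta\sqrt\Lambda|\pi_j|)$, and

$$p_1'Ep_j\sim\tfrac12\eta\sqrt\Lambda\,\pi_j .$$

For $j=2$ this is d). For $j=0$, (6) gives $K_1=\|g_1\|^2p_1'Ep_0$, and (16) gives $\|g_1\|^2\pi_0\sim\nu_1$. This proves the formula for $K_1$.

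The relations $g_2'p_1=0$ and $g_0'g_1=0$ imply

$$g_2'(g_1-g_0)=\tau_1K_1\,\|g_1-g_0\|^2/\|g_1\|^2.$$

Divide by $\nu_1-\nu_0$ and use (16), (17). We obtain

$$\nu_2+O(\Lambda^{-1/2})\sim\tau_1K_1/\nu_1\sim\zeta^2\sigma/2 .$$

Since $\sqrt\Lambda\,\sigma\ge1/\epsilon\to\infty$, this proves the rest of b).

Finally, $t_2'P_1=-\nu_2\pi_1=O(1/\lambda)$. Together with a), this completes c). Q.E.D.

### *The Remaining Steps*

*Lemma 2:* Let the start be admissible and let $k\ge2$. Suppose that each step $j$ with $2\le j<k$ is short and has $1/\|p_j\|_D=O(1/\lambda)$. Then $p_k^y=O(\|p_k\|_D/\lambda)$.

*Proof:* By (13), $t_j=t_2+O(1/\lambda)$ for $2\le j\le k$. Lemma 1 gives

$$P_k't_1=P_1't_1-\sum_{j=2}^k\frac{t_j't_1}{\|g_j\|^2}=-1+O(1/\lambda). \tag{18}$$

Next write $g_2=g_k-\sum_{j=2}^{k-1}\tau_jQ_jp_j$. By (9) and $\nu_2=O(\sqrt\Lambda/\lambda)$,

$$P_k't_2=-1-\sum_{j=2}^{k-1}\tau_jp_k'Q_jp_j-\nu_2\pi_k=-1+O(\|p_k\|_D/\lambda). \tag{19}$$

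Subtract (18) from (19), noting that $\|p_k\|_D\ge\|p_1\|\gtrsim1$. By Lemma 1c), $w_2-w_1=O(1/\lambda)$. Also $\xi_1$ and $\xi_2$ have opposite signs, so $|\xi_2-\xi_1|\gtrsim1$. The result follows. Q.E.D.

*Lemma 3:* From an admissible start, step 2 is short, $\|p_2\|_D\asymp S_2$, and $|K_2|\lesssim\rho\Lambda/c_0$. If the start is regular, then $-K_2\asymp\rho\Lambda$.

*Proof:* We have $\sqrt\Lambda\,\nu_2/\|g_2\|^2\asymp S_2\to\infty$, whereas $\sqrt\Lambda\,\pi_1=O(1)$. Hence $\pi_2\sim-\nu_2/\|g_2\|^2$. By (10), Lemma 2, and (14), step 2 is short and $\|p_2\|_D\asymp S_2$. Equation (6) and Lemma 1 now give

$$K_2=K_1+\|g_2\|^2p_1'(Q_2-Q_1)p_2=\tfrac12\eta\sqrt\Lambda\,(\nu_1-\nu_2+o(\sigma)).$$

Here $\eta\sqrt\Lambda\,\sigma=\rho\Lambda$ and $|\nu_1|\lesssim\sigma/c_0$. At a regular start, either $-\nu_1\asymp\sigma$ or $\nu_1=o(\sigma)$. Q.E.D.

The negative sign of $K_2$ is what prevents cancellation in the following induction.

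*Lemma 4:* From a regular start, steps $2,\cdots,\ell-1$ are short, and

$$\|p_k\|_D\asymp S_k,\qquad-K_k\asymp\rho\Lambda\qquad(2\le k\le\ell-1), \tag{20}$$

$$|\nu_k|\asymp X_k+\rho/X_k\qquad(2\le k\le\ell). \tag{21}$$

*Proof:* The case $k=2$ follows from Lemmas 1 and 3, since $\rho/\sigma^2=\lambda/\Lambda\to0$. Suppose the assertions hold through some $k\le\ell-1$. By the definition of $K_k$,

$$-\nu_k\nu_{k+1}=t_k't_{k+1}-\tau_kK_k. \tag{22}$$

Both $t_k't_{k+1}$ and $-\tau_kK_k$ are positive, and $t_k't_{k+1}\asymp1$ by (13). Hence

$$|\nu_k\nu_{k+1}|\asymp1+\rho(X_k+1/X_k)^2\asymp(X_k+\rho/X_k)(\rho X_k+1/X_k).$$

Since $X_{k+1}=\rho X_k$, this proves (21) for $k+1$. It follows that

$$\|g_{k+1}\|^2\asymp1+\rho^2X_k^2+X_k^{-2}\asymp\rho(X_k+1/X_k)(X_{k+1}+1/X_{k+1}).$$

If $k+1\le\ell-1$, then (6) gives

$$|p_k'Q_kp_{k+1}|=|K_k|/\|g_{k+1}\|^2\asymp S_kS_{k+1}. \tag{23}$$

Thus $\|p_{k+1}\|_D\gtrsim S_{k+1}$ by (9). By (10), Lemma 2 applies with index $k+1$, and step $k+1$ is short.

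By (14), both $p_k'Q_kp_{k+1}$ and $p_k'Q_{k+1}p_{k+1}$ are now asymptotic to $\Lambda\pi_k\pi_{k+1}$. Hence (23) gives $\|p_{k+1}\|_D\asymp S_{k+1}$, and (6) gives $K_{k+1}\sim K_k$. Q.E.D.

### *Repetition of the Cycle*

*Proof of Proposition 2:* The gradient map of $\Phi$ is a bijection. Start at the point whose gradient is

$$(1,\ 1,\ 1/\sigma). \tag{24}$$

This point does not depend on $\ell$. It is regular, because $1/\sigma\le\sqrt\Lambda\,\epsilon$. As it lies in the valley, $\|u^0\|\sim\delta$ and the initial value of $\Phi$ is $\frac12+o(1)$.

We first show that each cycle reproduces the conditions on $\nu_0$. Note that

$$\sigma^2\rho=\eta^4\Lambda/\lambda^3\asymp\eta_0^4(r^4b^2/a^6)^N.$$

*Case 1: $\ell\ge4$ or $r^4b^2>a^6$.* From a regular start, (21) gives

$$|\nu_\ell|\asymp X_\ell+1/X_{\ell-1}\le\sqrt\Lambda\,\epsilon,\qquad\sigma|\nu_\ell|\asymp\sigma^2\rho^{\ell-2}+\rho^{3-\ell}.$$

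The last quantity grows exponentially with $N$. With $c_0=1$ and a suitable $C_0$, the value $\nu_\ell$ therefore meets the conditions imposed on $\nu_0$ at a regular start.

*Case 2: $\ell=3$ and $r^4b^2\le a^6$.* From an admissible start, Lemma 3 gives

$$|\tau_2K_2|\lesssim\rho(\sigma+1/\sigma)^2/c_0\lesssim(\eta_0^4+o(1))/c_0 .$$

By (13), (15), and Lemma 1c), $1/5\le t_2't_3\le21$. If $\eta_0$ is small in terms of $c_0$, then (22) yields $1/10\le|\nu_2\nu_3|\le22$. Hence $|\nu_3|\asymp1/\sigma$, with constants independent of $c_0,C_0,\eta_0$. We choose $c_0,C_0$ from these constants, and then choose $\eta_0$ small. Then $\nu_3$ meets the last condition in (15).

In both cases all steps other than step 1 are short. By (13) and Lemma 1c),

$$w_\ell=w_0+O(\epsilon),\qquad\log|\xi_\ell/w_\ell|=-\log|\xi_0/w_0|+O(\epsilon). \tag{25}$$

The constants are uniform over the starts considered. By induction, after $T$ cycles both $|w-1|$ and $|\log|\xi/w||$ are at most $CT\epsilon$, as long as $CT\epsilon\le1/10$. Here $C$ does not depend on $T$ or $N$. At such a point $\Phi\ge w^2/2>0.4$. The cost decreases monotonically, so (7) follows.

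It remains to treat the Polak–Ribière implementation with $\ell=3$. Steps 0 and 1 are unchanged, and

$$p_2=(1-\phi)p_1-g_2/\|g_2\|^2,\qquad\phi=g_1'g_2/\|g_2\|^2\sim\nu_1\nu_2/\|g_2\|^2.$$

Thus $|\phi|\lesssim\sigma^2/[c_0(1+\sigma^2)]$, which is both $O(1)$ and $O(S_2/\lambda)$. The estimates of $\pi_2$ and $p_2^y$ are therefore unaffected. Step 2 is short, with $\|p_2\|_D\asymp S_2$.

Now $p_1'Q_1p_2=0$. From $g_3'p_2=0$ and Lemma 1d), we obtain

$$K_2=(1-\phi)\|g_2\|^2p_1'(Q_2-Q_1)p_2=-(1-\phi)\big(\tfrac12+o(1)\big)\eta\sqrt\Lambda\,\nu_2 .$$

At a regular start, either $0<-\phi\lesssim1$ or $\phi=o(1)$. All conclusions of Lemma 3 therefore hold. For $\ell=3$, the rest of the proof uses only these conclusions, Lemma 1, and (22). Q.E.D.

### *One Step More*

*Proof of Proposition 3:* The start (24) is regular, so Lemma 4 applies. Write $X=X_{\ell-1}$ and $S=S_{\ell-1}$.

Since $h\le a^2$, we have $\sqrt\Lambda X=O(\lambda)$. Together with $X\le\sqrt\Lambda/\lambda$, this gives $X=O(1)$. Hence $S$ has exact order $\sqrt\Lambda X$, that is, $h^N$. By (21), $1/\|g_\ell\|=O(X)$. Thus (6) and (13) give

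$$p_\ell'Q_{\ell-1}p_{\ell-1}=O(\rho\Lambda X^2)=O(S^2/\lambda),\qquad\frac{\|t_\ell-t_{\ell-1}\|}{\|g_\ell\|^2}=O(X^2/S)=O(1/\lambda). \tag{26}$$

Consider the proof of Lemma 2 with $k=\ell$. By (10), its hypothesis can fail only for $j=\ell-1$. This affects only the last terms of the sums in (18) and (19), and both are $O(1/\lambda)$ by (26). So $p_\ell^y=O(\|p_\ell\|_D/\lambda)$ still holds. Furthermore, (14) and (26) give

$$\sqrt\Lambda\,\pi_\ell=O(S/\lambda)+o(\|p_\ell\|_D).$$

Since $p_\ell^w=O(1)$ and $S=O(\lambda)$, we conclude that $\|p_\ell\|_D=O(1)$. Step $\ell$ decreases $\Phi$ by at least $1/(2\kappa\|p_\ell\|_D^2)$, which is bounded away from zero. This proves the first assertion.

If $b<a^{\ell-1}$, then $S/\lambda\to0$. Hence $\sqrt\lambda\,p_\ell^y\to0$ and $\sqrt\Lambda\,\pi_\ell\to0$, while $|p_\ell^w|\gtrsim1$ by (5). The point of the search line with $w=0$ then has $Y,V\to0$. The minimum of $\Phi$ on that line therefore tends to zero. Q.E.D.

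## V. Examples

*Example 1:* Consider the single-input system

$$x_{i+1}=\begin{bmatrix}2&0\\0&4\end{bmatrix}x_i+\begin{bmatrix}1\\1\end{bmatrix}u_i$$

with the terminal cost

$$G(z_1,z_2)=z_1^2+z_2^2+\tfrac12[\sin(z_1+z_2)-(z_1+z_2)].$$

The eigenvalues of $\nabla^2G$ lie in $[1,3]$, we have $\nabla^2G(0)=2I$, and (3) holds. Without the bracketed term, the method of [1] finds the solution in at most three steps. With it, Propositions 1 and 2 show that the worst-case number of steps needed to halve the cost is of exact order $4^N$. Taking $r=3/4$, we also find starting points within $O((3/4)^N)$ of the solution from which at least $c\,3^N$ steps are needed.

*Example 2:* Let $A=\operatorname{diag}(a,b)$ with any $1<a<b$, let $B=I$, and let

$$G(z_1,z_2)=\tfrac12(z_1^2+z_2^2)+\gamma z_1^2z_2\,\chi(z_1,z_2).$$

Here $\chi$ is smooth, has compact support, and equals one near the origin. For small $\gamma\ne0$ the problem is special, (3) holds, and $\kappa$ is as close to one as we please. Put

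$$\ell^*=2+\lceil\log b/\log a\rceil,$$

and use the starting point (24) with $r=1$ and small $\delta_0$.

By Proposition 2, every cycle length $3\le\ell<\ell^*$ needs exponentially many steps to halve the cost. By Proposition 3, applied with $\ell^*-1$ in place of $\ell$, every length $\ell\ge\ell^*$ removes a fixed fraction of the cost in the first cycle. This fraction tends to one if $\log b/\log a$ is not an integer. The threshold is thus exact for this starting point, and it always exceeds $s+1=3$.

Neither $u^*=0$ nor $s=2$ is essential. The functional $u\mapsto J(u+u^0)$ is again of the form considered in [1], with initial state $A^{-N}M'u^0$ and control costs $\frac12\|u_i+u_i^0\|^2$. For this problem the slow starting point is the zero control. To obtain any $s>2$, adjoin $s-2$ uncoupled states with their own controls and quadratic costs, all started at zero. The iterates are unchanged, so Example 2 with $b>a^{s-1}$ gives an exponential delay for the $(s+1)$-step method.

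## VI. Conclusions

The independence from instability in the rate estimates of [1] extends to a global bound when the state is scalar. With two distinct unstable modes it may fail even exponentially close to the solution, and no fixed length of the Fletcher–Reeves cycle restores it for all systems. This does not conflict with [1], whose nonquadratic estimates concern the limit of many iterations at a fixed horizon.

Two questions are left open. Proposition 3 concerns only the starting point (24), and we have not shown that cycles of length $\ell^*$ make uniform progress from every starting point. Also, the Polak–Ribière implementation was treated only for three-step cycles, and its threshold may be different.
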